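# AN ELEMENTARY PROOF OF THE CONFIDENCE BAND THEOREM FOR SPARSE LONGITUDINAL REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ma, Yang, and Carroll (2012) showed that an undersmoothed piecewise constant spline gives an asymptotically exact simultaneous confidence band for a Lipschitz mean function observed through sparse longitudinal data. We give a short, self-contained proof of their theorem, under design and moment conditions that are implied by theirs. The subjects are replaced one at a time by normal vectors with independent coordinates, and the error is read off from the expansion of one explicit function. No strong approximation, Gaussian comparison, anti-concentration, or exponential inequality is used.

*Key words and phrases:* B spline, confidence band, functional data, Gumbel distribution, Lindeberg method, longitudinal data.

## 1. Introduction

In functional data analysis, questions about the overall shape of a mean curve call for a confidence band that covers the whole curve at once. Such bands are delicate for sparse longitudinal data, where each subject is seen only a few times. The subjects must then be pooled, and the pooled observations are dependent.

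The data are pairs $(X_{ij},Y_{ij})$, $1\le i\le n$, $1\le j\le N_i$, with $X_{ij}\in[0,1]$ and

$$Y_{ij}=\xi_i(X_{ij})+\sigma(X_{ij})\varepsilon_{ij}. \tag{1.1}$$

Here the $\xi_i$ are independent copies of a process $\xi$ with mean function $m$ and covariance function $G$, and the errors $\varepsilon_{ij}$ have mean 0 and variance 1. Sparsity means that the numbers of visits $N_i$ are drawn from a distribution that does not change with $n$.

Ma, Yang, and Carroll (2012) estimated $m$ by a piecewise constant spline and found the limit distribution of the maximal standardized error, extending work of Wang and Yang (2009) on independent data. Their proof passes through nine lemmas. It relies on strong approximation of partial sums (Csörgő and Révész (1981)), the normal comparison lemma (Leadbetter, Lindgren, and Rootzén (1983)), and repeated use of Bernstein's inequality.

Bands based on local linear estimators were later obtained by Zheng, Yang, and Härdle (2014) and Lou and Wu (2026). Cai and Hu (2024) treated general B splines and non-Gaussian trajectories by a high-dimensional strong approximation. For independent data, Neumeyer, Rabe, and Trabs (2025) analyzed the piecewise constant estimator using the coupling theorem of Chernozhukov, Chetverikov, and Kato (2014). The shortest route to the theorem that we can extract from this literature is to quote such a Gaussian approximation, remove the dependence between subintervals by a comparison inequality, and bound the random denominators separately. Most of the work then lies in the quoted results.

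In this paper we prove the theorem without those results, under Assumptions (B1)–(B5) below, which follow from the original ones. The proof has two lemmas: an expansion based on the identity $1/(1+\Delta)=1-\Delta+\Delta^2-\Delta^3/(1+\Delta)$, and a moment calculation for a single subject. They yield one limit theorem, which handles both the numerator and the denominator of the estimator.

The underlying ideas are known. Replacing summands one at a time is the method of Lindeberg (1922), and Chatterjee (2005) combined it with a log-sum-exp approximation of the maximum. From Chernozhukov, Chetverikov, and Kato (2013, 2017) we take the idea of separating large increments from small ones, which barely change the weights in that approximation; see also Deng and Zhang (2020). Our contribution is to arrange these ideas so that the auxiliary theorems are no longer needed.

Section 2 states the theorem, and Section 3 reduces it to a statement about sums of independent vectors. Section 4 compares the argument with the earlier ones. The proofs are in the Appendix.

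## 2. Main Results

Let $N_{\rm s}$ be the number of interior knots, and write $d=N_{\rm s}+1$ and $h=1/d$. The knots cut $[0,1]$ into the cells $\chi_J=[Jh,(J+1)h)$, $0\le J<N_{\rm s}$, and $\chi_{N_{\rm s}}=[1-h,1]$. Let $I_J$ be the indicator of $\chi_J$, and $J(x)$ the index of the cell containing $x$. For $v\in R^d$, put $\|v\|=\max_J|v_J|$. The estimator is

$$\widehat m=\underset{g}{\operatorname{argmin}}\sum_{i=1}^n\sum_{j=1}^{N_i}\{Y_{ij}-g(X_{ij})\}^2, \tag{2.1}$$

where $g$ ranges over the functions that are constant on every cell. On a cell without observations we set $\widehat m=0$; this choice has no effect on the limits.

We work under the following conditions.

(B1) *The function $m$ is Lipschitz on $[0,1]$, with constant $C_m$.*

(B2) *The density $f$ of $X_{11}$ and the function $\sigma$ are bounded, and bounded away from zero, on $[0,1]$.*

(B3) *Each of the families $(N_i)_{i\ge1}$, $(\xi_i)_{i\ge1}$, $(X_{ij})_{i,j\ge1}$, $(\varepsilon_{ij})_{i,j\ge1}$ is iid, and the four families are independent. The $N_i$ are positive integers, and $\xi$ is a jointly measurable process.*

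(B4) *As $n\to\infty$, $nh^3\log n\to0$, and $d=O(n^{\vartheta})$ for some $\vartheta\in(1/3,1)$.*

(B5) *For some $r>2/(1-\vartheta)$, the quantities $EN_1^r$, $E|\varepsilon_{11}|^r$, and $\sup_xE|\xi(x)|^r$ are finite.*

Note that $r>3$. Assumptions (A1)–(A5) of Ma, Yang, and Carroll (2012) consist of (B1)–(B3) together with these requirements:

- $\xi_i=m+\sum_{k=1}^{\kappa}\xi_{ik}\phi_k$, with $\kappa$ finite and the $\xi_{ik}$ iid $N(0,1)$;
- $f$, $\sigma$, and the $\phi_k$ are Hölder continuous of some order $\beta\in(2/3,1]$;
- $EN_1^{2l}\le l!\,c_N^l$ for a constant $c_N$ and all integers $l\ge2$;
- $N_{\rm s}^{-1}=o\{(n\log n)^{-1/3}\}$, and $N_{\rm s}=o(n^\vartheta)$ for some $\vartheta\in(1/3,2\beta-1)$;
- $E|\varepsilon_{11}|^r<\infty$ for some $r>4/(2\beta-1-\vartheta)$.

Since $\beta\le1$, these give (B4) and $r>4/(1-\vartheta)$. They also make $EN_1^r$ and $\sup_xE|\xi(x)|^r$ finite for every $r$. Hence (A1)–(A5) imply (B1)–(B5).

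Put $c_J=\int_{\chi_J}f$ and $\sigma_Y^2(x)=G(x,x)+\sigma^2(x)$. For $x\in\chi_J$, define

$$\sigma_n^2(x)=\frac{1}{c_J^2\,nEN_1}\left[\int_{\chi_J}\sigma_Y^2f+\frac{E\{N_1(N_1-1)\}}{EN_1}\int_{\chi_J}\int_{\chi_J}G(z,z')f(z)f(z')\,dz\,dz'\right]. \tag{2.2}$$

Under (A1)–(A5) the double integral equals $\sum_k(\int_{\chi_J}\phi_kf)^2$, so this is the variance in (2.3) of the original paper. The constants are also the same:

$$a=(2\log d)^{1/2},\qquad b=a-\frac{\log(2\pi a^2)}{2a},\qquad Q_d(\alpha)=b-\frac1a\log\Big\{-\frac12\log(1-\alpha)\Big\}. \tag{2.3}$$

**Theorem 1.** *Suppose that* (B1)–(B5) *hold, as they do under Assumptions* (A1)–(A5) *of Ma, Yang, and Carroll* (2012). *Then, for every $\alpha\in(0,1)$,*

$$\lim_{n\to\infty}P\Big\{\sup_{x\in[0,1]}\frac{|\widehat m(x)-m(x)|}{\sigma_n(x)}\le Q_d(\alpha)\Big\}=1-\alpha,$$

$$\lim_{n\to\infty}P\Big\{\frac{|\widehat m(x)-m(x)|}{\sigma_n(x)}\le z_{1-\alpha/2}\Big\}=1-\alpha\quad\text{for each }x\in[0,1],$$

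*where $z_{1-\alpha/2}$ is the standard normal quantile of order $1-\alpha/2$.*

**Corollary 1.** *Under* (B1)–(B5), *the band $\widehat m\pm\sigma_nQ_d(\alpha)$ covers $m$ on all of $[0,1]$ with probability tending to $1-\alpha$. This remains true if $\sigma_n$ is replaced by an estimator satisfying $\sup_x|\widehat\sigma_n(x)/\sigma_n(x)-1|=o_p(1/\log n)$.*

## 3. Decomposition

On each nonempty cell, $\widehat m$ is an average of responses. We group the terms of its numerator and denominator by subject. With $e_{ij}=Y_{ij}-m(X_{ij})$, let

$$T_{iJ}=\sum_{j=1}^{N_i}I_J(X_{ij})e_{ij},\qquad T^*_{iJ}=\sum_{j=1}^{N_i}I_J(X_{ij}).$$

The number of observations in $\chi_J$ is $n_J=\sum_iT^*_{iJ}$, and its mean is $\nu_J=nc_JEN_1$.

Given $N_1$ and the $X_{1j}$, the $e_{1j}$ have mean 0, variances $\sigma_Y^2(X_{1j})$, and covariances $G(X_{1j},X_{1j'})$ for $j\ne j'$. Thus $ET_{1J}=0$, and separating the terms $j=j'$ from the others gives

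$$E(T_{1J}T_{1K})=\delta_{JK}\,EN_1\int_{\chi_J}\sigma_Y^2f+E\{N_1(N_1-1)\}\int_{\chi_J}\int_{\chi_K}G(z,z')f(z)f(z')\,dz'\,dz, \tag{3.1}$$

where $\delta_{JK}$ is the Kronecker symbol. The same formula, with both $\sigma_Y^2$ and $G$ replaced by 1, gives $E(T^*_{1J}T^*_{1K})$. Comparing (3.1) with (2.2), we find

$$\sigma_n(x)=\frac{\{n\operatorname{var}(T_{1J})\}^{1/2}}{\nu_J},\qquad x\in\chi_J. \tag{3.2}$$

Define iid vectors $V_1,\dots,V_n\in R^d$ and their sum by

$$V_{iJ}=\frac{T_{iJ}-ET_{1J}}{\{n\operatorname{var}(T_{1J})\}^{1/2}},\qquad S=\sum_{i=1}^nV_i,$$

and define $S^*$ in the same way from the $T^*_{iJ}$. The variances are positive for large $n$, by Lemma A.2.

Suppose that $x\in\chi_J$ and $n_J>0$, and let $\widetilde m(x)$ be the average of $m(X_{ij})$ over the design points in $\chi_J$. Then $\widehat m(x)=\widetilde m(x)+n_J^{-1}\sum_iT_{iJ}$, so (3.2) and (B1) yield

$$\frac{\widehat m(x)-m(x)}{\sigma_n(x)}=S_J+\Big(\frac{\nu_J}{n_J}-1\Big)S_J+\frac{\widetilde m(x)-m(x)}{\sigma_n(x)},\qquad|\widetilde m(x)-m(x)|\le C_mh. \tag{3.3}$$

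This split into a leading term, a denominator error, and a bias is the customary one, used also by Ma, Yang, and Carroll (2012) and Neumeyer, Rabe, and Trabs (2025). The next proposition controls the first two terms.

**Proposition 1.** *Under* (B2)–(B5), *for every $\tau\in R$,*

$$\lim_{n\to\infty}P\{a(\|S\|-b)\le\tau\}=\exp(-2e^{-\tau}),$$

*and $S_{J_n}\to_dN(0,1)$ for every nonrandom sequence of indices $J_n$. Both statements also hold for $S^*$.*

## 4. Discussion

Table 1 shows what becomes of each part of the original argument.

Table 1. The two proofs compared. Numbers in the middle column refer to the original paper.

| Task | Ma, Yang, and Carroll (2012) | This paper |
|---|---|---|
| Passing to normal variables | Ordering the design, strong approximation, summation by parts (Lemmas A.1, A.7) | One telescoping sum |
| Dependence between cells | Conditional correlations and normal comparison (Lemmas A.2, A.8) | One term in the same sum |
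| Random variances | Bernstein's inequality (Lemmas A.3, A.6, A.9) | Do not arise, by (3.2) |
| Random denominators | A quoted bound (Lemma A.5) | Proposition 1 for $S^*$ |
| Bias | Spline approximation theory (Theorem 2) | The inequality in (3.3) |

The proof is also simpler than the route through general Gaussian approximation theorems for maxima. Their standard proofs compose a smooth maximum with a smooth cutoff, bound the third partial derivatives of the composition, and show that these bounds are stable under small shifts. An anti-concentration inequality or a coupling theorem follows, and the resulting normal vector still has correlated coordinates. Here a logistic perturbation merges the two smoothings into one function, whose increments are given exactly by the addition formula for $\cosh$. The normal vector has independent coordinates from the start, and Slutsky's theorem removes the smoothing. The general theorems give more, since they allow strongly correlated coordinates, whereas we use the fact that distinct cells have correlation $O(h)$.

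As a by-product, the trajectories need not be Gaussian or of finite rank, and $f$, $\sigma$, and $G$ need not be continuous. The moment threshold for the errors is at most half of the original one. It agrees, up to logarithmic factors, with the growth condition of Neumeyer, Rabe, and Trabs (2025) for independent data. The band itself is unchanged, so we refer to Ma, Yang, and Carroll (2012) for its implementation and numerical performance.

## Appendix

Below, $c$ and $C$ are positive constants that may change from line to line but do not depend on $n$ or on the cells, and $n$ is sufficiently large. Besides Hölder's inequality and Slutsky's theorem, we use two textbook facts. The first is that $P\{|N(0,1)|>u\}=\{2+o(1)\}e^{-u^2/2}/(\sqrt{2\pi}\,u)$ as $u\to\infty$. The second, needed only for the pointwise statement, is Lyapunov's theorem: sums of independent centered variables with total variance 1 converge in distribution to $N(0,1)$ if the sum of their third absolute moments tends to 0.

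### A.1. Preliminaries

For $t>0$, define

$$F(y)=\Big(1+t\sum_J\cosh y_J\Big)^{-1},\qquad y\in R^d. \tag{A.1}$$

**Lemma A.1.** *Fix $t>0$ and $y\in R^d$, and put*

$$p_J=tF(y)\cosh y_J,\quad q_J=tF(y)\sinh y_J,\quad A(v)=\sum_Jq_Jv_J,\quad B(v)=\frac12\sum_Jp_Jv_J^2.$$

*Then $|q_J|\le p_J$, $\sum_Jp_J\le1$, and, for all $v\in R^d$ and $r\ge2$,*

$$\big|F(y+v)-F(y)\{1-A(v)-B(v)+A(v)^2\}\big|\le26\sum_Jp_J|v_J|^3+4\sum_J|v_J|^r.$$

**Proof.** The first two claims follow from $|\sinh|\le\cosh$ and $\sum_Jp_J=1-F(y)$. Write $A=A(v)$ and $B=B(v)$, and note that $0<F<1$. If $\|v\|>1$, the left side is at most

$$1+|A|+B+A^2\le4\|v\|^2\le4\sum_J|v_J|^r.$$

Now let $\|v\|\le1$. By the addition formula for $\cosh$,

$$F(y+v)=\frac{F(y)}{1+\Delta},\qquad\Delta=\sum_J\{p_J(\cosh v_J-1)+q_J\sinh v_J\}.$$

Here $1+\Delta\ge e^{-1}$, because $\cosh(y_J+v_J)\ge e^{-1}\cosh y_J$. Put $\rho=(\sum_Jp_J|v_J|^3)^{1/3}\le1$. Hölder's inequality gives $|A|\le\rho$ and $B\le\rho^2/2$. The power series of $\cosh$ and $\sinh$ give $|\Delta-A-B|\le\rho^3\sum_{l\ge3}1/l!\le\rho^3/2$. Hence $|\Delta-A|\le\rho^2$ and $|\Delta|\le2\rho$. It follows that

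$$\frac1{1+\Delta}-(1-A-B+A^2)=-(\Delta-A-B)+(\Delta-A)(\Delta+A)-\frac{\Delta^3}{1+\Delta}$$

has absolute value at most $(1/2+3+8e)\rho^3\le26\rho^3$. Multiplying by $F(y)$ completes the proof. ∎

**Lemma A.2.** *Under* (B2)–(B5), *for all $J\ne K$ and $2\le s\le r$,*

$$\operatorname{var}(T_{1J})\ge ch,\qquad|\operatorname{cov}(T_{1J},T_{1K})|\le Ch^2,\qquad E|T_{1J}-ET_{1J}|^s\le Ch.$$

*The same bounds hold for the $T^*_{1J}$.*

**Proof.** By (B5), $G$ is bounded, so the second term of (3.1) is $O(h^2)$ uniformly in $J$ and $K$. By (B2), the first term is at least $ch$ when $J=K$. Since $h\to0$, the first two bounds follow.

By (B2) and (B5), the conditional mean of $|e_{1j}|^s$ given $N_1$ and the design points is at most $C$. Hölder's inequality therefore gives

$$E|T_{1J}|^s\le E\Big\{N_1^{s-1}\sum_{j=1}^{N_1}I_J(X_{1j})|e_{1j}|^s\Big\}\le Cc_JEN_1^s\le Ch.$$

For $T^*_{1J}$, replace $e_{1j}$, $\sigma_Y^2$, and $G$ by 1. As $ET^*_{1J}=c_JEN_1=O(h)$, centering changes the second moments by $O(h^2)$. It multiplies the bound on the $s$th moment by at most $2^s$. ∎

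### A.2. Proof of Theorem 1

**Proof of Proposition 1.** We use only Lemma A.2 and the fact that the subjects are iid, so the argument covers $S$ and $S^*$ alike.

Let $W_1,\dots,W_n\in R^d$ be independent of the data, with all coordinates iid $N(0,1/n)$. Then $Z=\sum_iW_i$ is a standard normal vector. Every coordinate of $V_i$ and of $W_i$ has mean 0 and variance $1/n$. By Lemma A.2, for $J\ne K$ and $s\in\{3,r\}$,

$$|E(V_{iJ}V_{iK})|\le\frac{Ch}{n},\qquad E|V_{iJ}|^s+E|W_{iJ}|^s\le Ch(nh)^{-s/2}, \tag{A.2}$$

where the bound for $W_{iJ}$ uses $h^{1-s/2}\ge1$. By (B4), $nh\ge cn^{1-\vartheta}$. Hence $\sum_iE|V_{iJ_n}|^3\le C(nh)^{-1/2}\to0$, and Lyapunov's theorem gives $S_{J_n}\to_dN(0,1)$.

For the maximum, fix $\tau$ and put $u=b+\tau/a$.

*Step 1: Independent normal variables.* By (2.3), $u/a\to1$ and $u^2/2=\log d-\log(\sqrt{2\pi}\,a)+\tau+o(1)$. Thus $d\,P(|Z_0|>u)\to2e^{-\tau}$, and

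$$P(\|Z\|\le u)=\{1-P(|Z_0|>u)\}^d\to\exp(-2e^{-\tau}). \tag{A.3}$$

*Step 2: Smoothing.* Let $L$ be independent of everything else, with the logistic distribution $P(L\le z)=1/(1+e^{-z})$. Put $\lambda=a^4$ and

$$M(y)=\frac1\lambda\Big\{\log\sum_J\cosh(\lambda y_J)+L\Big\}.$$

The sum lies between $e^{\lambda\|y\|}/2$ and $de^{\lambda\|y\|}$, and $\log2\le\log d=a^2/2$. Therefore

$$a\sup_y\big|M(y)-\|y\|\big|\le\frac{a^2/2+|L|}{a^3}=o_p(1). \tag{A.4}$$

Moreover, $P\{M(y)\le u\}=F(\lambda y)$, where $F$ is the function (A.1) with $t=e^{-\lambda u}$. It now suffices to prove, for each $\tau$, that

$$EF(\lambda S)-EF(\lambda Z)\to0. \tag{A.5}$$

Indeed, by (A.3), (A.4), and Slutsky's theorem, $a\{M(Z)-b\}$ has the continuous limit distribution function $\exp(-2e^{-\tau})$. Then (A.5) transfers this limit to $a\{M(S)-b\}$, and (A.4) transfers it to $a(\|S\|-b)$.

*Step 3: Replacement.* With $R_i=\sum_{l<i}V_l+\sum_{l>i}W_l$,

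$$EF(\lambda S)-EF(\lambda Z)=\sum_{i=1}^nE\{F(\lambda R_i+\lambda V_i)-F(\lambda R_i+\lambda W_i)\}.$$

Condition on $R_i$, which is independent of $(V_i,W_i)$, and write $E_i$ for the conditional expectation. Apply Lemma A.1 at $y=\lambda R_i$, once with $v=\lambda V_i$ and once with $v=\lambda W_i$. The weights $p_J$ and $q_J$ depend only on $R_i$. The terms $A$ have mean zero, and the terms $B$ have equal means because the coordinate variances agree. In $A^2$ the diagonal terms cancel for the same reason, so (A.2) and $\sum_J|q_J|\le1$ give

$$\big|E_i\{A(\lambda V_i)^2-A(\lambda W_i)^2\}\big|=\lambda^2\Big|\sum_{J\ne K}q_Jq_KE(V_{iJ}V_{iK})\Big|\le\frac{C\lambda^2h}{n}.$$

By (A.2) and $\sum_Jp_J\le1$, the two remainders contribute at most

$$C\lambda^3h(nh)^{-3/2}+C\lambda^r\,dh\,(nh)^{-r/2}.$$

Summing over $i$ and using $dh=1$, we obtain

$$|EF(\lambda S)-EF(\lambda Z)|\le C\big\{\lambda^2h+\lambda^3(nh)^{-1/2}+\lambda^rn(nh)^{-r/2}\big\}.$$

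Here $\lambda=O(\log^2n)$, $h=o(n^{-1/3})$, $nh\ge cn^{1-\vartheta}$, and $r(1-\vartheta)/2>1$. All three terms therefore tend to 0, which proves (A.5). ∎

**Proof of Theorem 1.** By Proposition 1, $\|S\|$ and $\|S^*\|$ are $O_p(a)$. Since $\nu_J\ge cnh$, and $\operatorname{var}(T^*_{1J})\le Ch$ by Lemma A.2,

$$\delta_n:=\max_J\Big|\frac{n_J}{\nu_J}-1\Big|=\max_J\frac{\{n\operatorname{var}(T^*_{1J})\}^{1/2}|S^*_J|}{\nu_J}=O_p\{a(nh)^{-1/2}\}=o_p(1).$$

When $\delta_n\le1/2$, every cell is nonempty and $\max_J|\nu_J/n_J-1|\le2\delta_n$. Also $\sigma_n(x)\ge c(nh)^{-1/2}$, by (3.2), Lemma A.2, and $\nu_J\le Cnh$. Hence (3.3) gives

$$a\sup_{x\in[0,1]}\Big|\frac{\widehat m(x)-m(x)}{\sigma_n(x)}-S_{J(x)}\Big|=O_p\big\{a^3(nh)^{-1/2}+a(nh^3)^{1/2}\big\}=o_p(1), \tag{A.6}$$

where the last step uses $a^2=O(\log n)$ and (B4). As $\sup_x|S_{J(x)}|=\|S\|$, Proposition 1 and Slutsky's theorem show that

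$$P\Big\{\sup_{x\in[0,1]}\frac{|\widehat m(x)-m(x)|}{\sigma_n(x)}\le b+\frac\tau a\Big\}\to\exp(-2e^{-\tau}).$$

For $\tau=-\log\{-\frac12\log(1-\alpha)\}$, the threshold is $Q_d(\alpha)$ and the limit is $1-\alpha$. This is the first assertion. The second follows from (A.6) and $S_{J(x)}\to_dN(0,1)$. ∎

**Proof of Corollary 1.** The first claim restates Theorem 1. The supremum in that theorem is $O_p(a)$, so replacing $\sigma_n$ by $\widehat\sigma_n$ changes it by $o_p(a/\log n)=o_p(1/a)$. Slutsky's theorem gives the second claim. ∎
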